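# A Short Proof of the Zeus Guarantee for Lexicographic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Galhotra, Saisubramanian and Zilberstein state that their Zeus algorithm is optimal for resource sharing and within a factor 3 of the lexicographic optimum for $k$-center. We prove this theorem, for the same algorithm and the objectives as they define them, with one application of the pigeonhole principle. The proof needs no lemmas and gives the factor 2.

Their argument also aims at a stronger claim, in which each node is measured against its assigned center rather than its nearest one. We show that this claim is false in general. The correct factor is 4, and no polynomial-time algorithm does better unless P = NP. The factor is exactly 3 when every node is adjacent to one of its closest points.

## 1 Introduction

Clustering tasks often come with ranked requirements. A company forming carpools may insist that everyone rides with an acquaintance, and only then ask that the meeting points be close by. Galhotra, Saisubramanian and Zilberstein [2019], henceforth GSZ, model such tasks by a lexicographic order on objectives. Their algorithm, Zeus, handles one objective at a time through a subroutine called a *makeshift*. Their main guarantee (their Theorem 1) concerns resource sharing followed by $k$-center: Zeus is optimal for the first objective and loses at most a factor 3 on the second.

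The only earlier proof we know is theirs. It resembles the fairlet analysis of Chierichetti et al. [2017], which adds the cost of forming small groups to the cost of clustering them. One lemma shows that the first makeshift finds an edge cover whose longest edge is as short as possible. A second shows that the cover consists of stars. The proof then compares the cover with an optimal clustering, cites the greedy $k$-center bound, and routes each leaf through the hub of its star.

We observe that the two objectives can be analyzed separately. Resource sharing depends only on the partition. The $k$-center objective of GSZ depends only on the centers, which Zeus chooses without looking at the cover. All that remains is the pigeonhole argument of Gonzalez [1985], which we give in full.

The original proof in fact tries to bound a larger quantity, the distance from a node to its *assigned* center. Its comparison of the cover with the optimum is incorrect, so we settle that reading of the theorem as well.

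Our contributions are: (i) a short proof of the theorem as stated, with a better constant (Section 3); (ii) correct bounds for the distance to assigned centers, and short proofs of the companion theorems on fairness and team formation (Section 3); and (iii) lower bounds showing that the stronger reading of the main theorem fails (Section 4). The proof in (i) does not depend on the rest.

## 2 Problem Formulation

An instance consists of a simple graph $H=(V,E)$, a metric $d$ on $V$, and an integer $k$. A clustering $\mathcal C$ divides $V$ into $k$ clusters and gives each a center in $V$. We write $S$ for the set of centers and $c(u)$ for the center of the cluster containing $u$. Clusters may be empty, and centers may coincide or lie outside their clusters, since the makeshifts of Zeus can produce such outputs.

The objectives of GSZ are

$$o_{RS}(H,\mathcal C)=\frac{|\{u: u\text{ has a neighbor in its cluster}\}|}{|V|},\qquad o_{kC}(H,\mathcal C)=\max_{u\in V}\min_{s\in S}d(u,s).$$

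The first is maximized and the second is minimized. Their separate optima are $OPT_{RS}$ and $OPT_{kC}$. For a primary objective $o$, let $OPT_{\langle o,kC\rangle}$ be the least value of $o_{kC}$ among clusterings that are optimal for $o$. Thus $OPT_{kC}\le OPT_{\langle o,kC\rangle}$.

The theorem of GSZ asserts that Zeus achieves $o_{RS}=OPT_{RS}$ and, in the worst case, $o_{kC}=3\,OPT_{\langle RS,kC\rangle}$. As in their proof, the latter means an upper bound.

For the stronger reading, define the *radius*

$$\operatorname{rad}(\mathcal C)=\max_{u\in V}d(u,c(u)).$$

Let $R^*$ be the least radius among clusterings that are optimal for the primary objective. Since $o_{kC}\le\operatorname{rad}$, we have $OPT_{kC}\le R^*$.

## 3 Solution Approach

Zeus applies the makeshifts in order of priority. It may also run a local search, which never worsens an objective and so can be ignored in upper bounds.

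### 3.1 Makeshift

#### k-Center

This makeshift picks any node as $s_1$. For $i=2,\dots,k$, it picks as $s_i$ a node farthest from $\{s_1,\dots,s_{i-1}\}$. Each node goes to its nearest center. Nodes are then reassigned so that each group formed by the previous makeshift lies in a single cluster.

#### Resource Sharing (RS)

This makeshift requires that $H$ have no isolated node.

1. Each node puts a shortest incident edge into a set $E'$.
2. The edges of $E'$ are scanned from longest to shortest. An edge is deleted if both its ends have another edge in the current $E'$.
3. The components of $(V,E')$ become the groups.

**Theorem 1.** *For the order $\langle RS,kC\rangle$, Zeus returns a clustering $\mathcal C$ with*

$$o_{RS}(H,\mathcal C)=OPT_{RS}\qquad\text{and}\qquad o_{kC}(H,\mathcal C)\le 2\,OPT_{kC}\le 3\,OPT_{\langle RS,kC\rangle}.$$

*Proof.* Every node receives an edge in $E'$ and never loses its last one. The ends of that edge finish in the same cluster. Hence $o_{RS}=1$, which is optimal.

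Let $p$ be a node farthest from $S$, at distance $\rho=o_{kC}(H,\mathcal C)$. Since $p$ was a candidate at every greedy step, each center is at distance at least $\rho$ from the earlier ones. So $s_1,\dots,s_k,p$ are pairwise at distance at least $\rho$. Two of these $k+1$ nodes share a nearest center in an optimal $k$-center solution. Hence $\rho\le 2\,OPT_{kC}$. ∎

This completes the proof of the main theorem. In the terminology of GSZ, Zeus respects every slack with $\delta_{RS}\le1$ and $\delta_{kC}\ge2$.

To bound the radius, we need to know where each group is sent. Every surviving edge of $E'$ has an end of degree one, since otherwise step 2 would have deleted it. So the groups are stars, and Zeus sends each star to the center nearest its hub. In a two-node star, either node may be the hub.

Call an instance *local* if every node is adjacent in $H$ to one of the other nodes closest to it. This holds if $d$ is the shortest-path metric of $H$ under positive edge lengths. It also holds if no non-edge is shorter than an edge.

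**Theorem 2.** *The same clustering satisfies $\operatorname{rad}(\mathcal C)\le 4R^*$. On local instances, $\operatorname{rad}(\mathcal C)\le 3R^*$.*

*Proof.* By Theorem 1, each hub is within $2R^*$ of its center, so it suffices to bound the edges of $E'$ by $2R^*$, or by $R^*$ in the local case.

Each such edge is a shortest edge at some node $v$. In a clustering attaining $R^*$, the node $v$ shares its center $z$ with a neighbor $w$. So the edge has length at most $d(v,w)\le2R^*$. Moreover, some node other than $v$ lies within $R^*$ of $v$: take $z$ if $z\ne v$, and $w$ otherwise. On a local instance the edge therefore has length at most $R^*$. ∎

#### Fairness (F)

Here nodes are blue or purple, and a solution includes a matching in $H$ between the two colors. The objective $o_F$ is the fraction of blue nodes that share a cluster with their partner. The makeshift computes a maximum matching, whose pairs become the groups. The next statement implies Theorem 2 of GSZ.

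**Theorem 3.** *For the order $\langle F,kC\rangle$, Zeus achieves $o_F=OPT_F$ and $o_{kC}\le2\,OPT_{kC}$.*

*Proof.* The matching is maximum and its pairs stay together, so $o_F$ is optimal. The second paragraph of the proof of Theorem 1 applies unchanged. ∎

For this objective, a small change to Zeus also gives radius at most $3R^*$. The idea, used by Bercea et al. [2019], is to move each optimal cluster to the greedy center nearest its own center.

Choose $S$ first, and give each blue–purple edge $uv$ the weight $\min_{s\in S}\max\{d(u,s),d(v,s)\}$. Take a maximum matching whose largest weight is least. Send each pair to the center attaining its weight, and every other node to its nearest center. In an optimal solution, each matched pair is within $R^*$ of a common node, and that node is within $2R^*$ of $S$. So some maximum matching has all weights at most $3R^*$, and the bound follows.

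#### Team Formation (TF)

Here $X\subseteq V$ is a set of at least $k$ experts. The objective $o_{TF}$ is the ratio of the largest to the smallest number of experts in a cluster. It is minimized exactly by the *balanced* clusterings, in which each cluster has $\lfloor |X|/k\rfloor$ or $\lceil |X|/k\rceil$ experts.

The makeshift runs the algorithm of Ding [2017] on $X$. That algorithm picks $k$ greedy centers $S_X\subseteq X$. It then returns a balanced clustering of $X$ of least radius over all $k$-tuples of centers from $S_X$, with repetition allowed. Every other node joins the cluster of its nearest expert. GSZ bound the radius of the resulting clustering by $10R^*$ (their Theorem 3). Applying Ding's argument directly to the optimum on $V$ gives a better bound.

**Theorem 4.** *This clustering has $o_{TF}=OPT_{TF}$ and radius at most $6R^*$.*

*Proof.* The clustering is balanced by construction. The pigeonhole argument of Theorem 1, applied to the nodes of $X$, puts every expert within $2R^*$ of $S_X$.

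Each optimal cluster has diameter at most $2R^*$ and contains an expert, so it lies within $4R^*$ of a single point of $S_X$. These points form one of the tuples tried. Hence every expert ends within $4R^*$ of its center. Every other node is within $2R^*$ of its nearest expert. ∎

## 4 Lower Bounds

We return to the order $\langle RS,kC\rangle$.

**Theorem 5.** *Both constants in Theorem 2 are tight for Zeus, even with local search.*

*Proof.* Let $k=2$ and $1\le t<2$. On the nodes $s,a,x,y,z,b,s'$, let $d$ be the shortest-path metric of the following links:

- $sa,\ ax,\ yb,\ zb,\ bs'$, of length $1$;
- $xy,\ xz$, of length $t$.

Let $E=\{sa,sx,xy,xz,yz,bs'\}$. The clusters $\{s,a,x\}$ and $\{y,z,b,s'\}$, centered at $a$ and $b$, give every node a neighbor. Distinct nodes are at distance at least 1, so $R^*=1$.

Since $d(s,x)=d(y,z)=2>t$, Zeus finds $E'=\{sa,xy,xz,bs'\}$. If its first center is $s$, its second is $s'$. The hub $x$ is at distance $2$ from $s$ and $2+t$ from $s'$. The output is therefore $\{s,a,x,y,z\}$ and $\{b,s'\}$, with radius $d(y,s)=2+t$.

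These two clusters are the components of $H$. Moving any single node would leave it without a neighbor, so the local search, which moves one node at a time, changes nothing.

For $t=1$ the instance is local and the ratio is 3. As $t\to2$, the ratio tends to 4. ∎

Changing the algorithm does not help, as we prove in Appendix A.

**Theorem 6.** *It is NP-hard to distinguish instances with $R^*\le1$ from instances with $R^*\ge4$. Hence, unless P = NP, no polynomial-time algorithm that attains $OPT_{RS}$ approximates the radius within a factor less than 4.*

### 4.1 Discussion

The step that fails in the original proof is the claim that $d(e)\le OPT_{\langle RS,kC\rangle}$ for every $e\in E'$. Two neighbors in an optimal cluster can be a full diameter apart. In the example above the optimum is 1 under either reading, while $E'$ contains edges of length $t$. Theorem 1 avoids this step, and the proof of Theorem 2 shows that its radius version is valid on local instances.

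## 5 Conclusion and Future Work

The main guarantee for Zeus follows from two facts: no node loses its last edge, and among $k+1$ nodes two share an optimal center. If distances are instead measured to assigned centers, the factor 3 holds on local instances but must be replaced by 4 in general. Our hardness proof uses a specially built metric, and we leave open whether another algorithm can beat 4 on Euclidean inputs.

## A Proof of Theorem 6

The closest result we know is the factor-3 hardness of connected $k$-center [Drexler et al., 2022]. Our gadget, in which each variable chooses between two centers, is in the style of the reductions for that problem. We use two published results.

- It is NP-hard to decide whether a hypergraph has a 2-coloring with no monochromatic hyperedge [Lovász, 1973].
- Given a family $\mathcal F$ of sets with union $U$ and an integer $\kappa$, it is NP-hard to distinguish "$\kappa$ sets cover $U$" from "every cover has more than $4\kappa$ sets" [Bellare et al., 1993].

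Apply both reductions to one Boolean formula. This gives a hypergraph on a vertex set $W$ and a set system that are both yes-instances or both no-instances. We may assume that $W$ and all hyperedges are nonempty, and that every vertex lies in a hyperedge.

**Labels.** Let $m=|U|$ and choose a prime $q$ with $4m^2<q\le8m^2$. Fix a surjection $\pi:\mathbb F_q\to U\times U$. Let $I$ and $J$ be disjoint copies of $\mathbb F_q^2$, and give $(i,j)\in I\times J$ the label $\pi(i_2-j_1i_1-j_2)$. We need a standard point–line incidence bound:

$(*)$ *If $P\subseteq I$ and $Q\subseteq J$ satisfy $|P||Q|>q^3$, then every label occurs in $P\times Q$.*

To prove it, fix $z\in\mathbb F_q$ and choose $j\in J$ uniformly. Let $N$ count the $i\in P$ with $i_2-j_1i_1-j_2=z$. Each of these events has probability $1/q$, and any two are independent or disjoint. So $\operatorname{Var}N\le\mathbb EN=|P|/q$. Chebyshev's inequality gives $\Pr[N=0]\le q/|P|<|Q|/q^2$. Hence $N>0$ for some $j\in Q$.

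**Construction.** Let $d$ be the shortest-path metric of the following connected graph of unit-length links.

- For each index $i\in I\cup J$, create a clique $K_i$ with two twin nodes for every set in $\mathcal F$.
- For each $(i,j)\in I\times J$, create a *gadget* consisting of a copy of $W$ and two nodes $h^+,h^-$ for every hyperedge $h$.
- If $(i,j)$ has label $(a,b)$, let $A_{ij}\subseteq K_i$ consist of the nodes whose sets contain $a$, and $B_{ij}\subseteq K_j$ of those whose sets contain $b$. In its gadget, link each $h^+$ to all of $A_{ij}$, each $h^-$ to all of $B_{ij}$, and each $w\in W$ to all of $A_{ij}\cup B_{ij}$.

The edge set $E$ joins each pair of twins. Within each gadget, it also joins $h^+$ and $h^-$ to every $w\in h$. No node is isolated, so $OPT_{RS}=1$. Set $k=2\kappa q^2$. The construction takes polynomial time.

**Yes-instances.** In every clique, open one twin of each of the $\kappa$ covering sets as a center. Put each center and its twin in that center's cluster. Send every remaining twin pair to any center in its clique.

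Fix a proper coloring of $W$ by $+$ and $-$. In gadget $(i,j)$, send all nodes $h^+$ and all vertices colored $+$ to one center in $A_{ij}$. Send the rest to one center in $B_{ij}$. Every node now has a neighbor in its cluster, and the radius is 1.

**No-instances.** Distances are integers, so suppose that some clustering has $o_{RS}=1$ and radius at most 3. We derive a proper coloring.

First we find a gadget with no center in it or linked to it. Each center in a clique $K_i$ contributes its set to the index $i$. Each center in a gadget $(i,j)$ with label $(a,b)$ contributes to $i$ some set containing $a$. Fewer than $k/(4\kappa)=q^2/2$ indices receive more than $4\kappa$ sets. At every other index, the sets received miss an element of $U$.

By pigeonhole, at least $q^2/(2m)$ indices in $I$ miss a common element $a$, and at least $q^2/(2m)$ indices in $J$ miss a common element $b$. Since $q^4/(4m^2)>q^3$, statement $(*)$ gives a pair $(i,j)$ of these indices with label $(a,b)$. No center lies in this gadget, in $A=A_{ij}$, or in $B=B_{ij}$.

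Next, no center is within distance 2 of both $A$ and $B$. Such a center is not linked to the gadget, so it would yield a walk of length at most 4 from $K_i$ to $K_j$ that avoids the gadget. But each change of clique costs two links and switches between $I$ and $J$. Only this gadget joins $K_i$ directly to $K_j$. The walk would therefore need at least three changes, and so at least six links.

Finally, color a vertex $w$ of this gadget $+$ if $d(c(w),A)\le2$, and $-$ otherwise. Let $h$ be a hyperedge. All links from $h^+$ lead to $A$, and $h^+$ is not a center, so $d(c(h^+),A)\le2$. Some $w\in h$ shares its cluster and is therefore colored $+$. Likewise, some $w'\in h$ has its center within distance 2 of $B$. That center is not within distance 2 of $A$, so $w'$ is colored $-$.

The coloring is thus proper, a contradiction. Hence $R^*\ge4$. ∎
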